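# Divergence of quadratic-exponential functionals and stretched-exponential cost tails for anharmonically perturbed linear quantum stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the quadratic-exponential functional (QEF) of a stable linear quantum stochastic system responds to an unmodelled nonlinearity. The system is driven by vacuum fields and starts in its invariant Gaussian state. Its Hamiltonian is perturbed by $\epsilon V$, where $V$ is a bounded potential whose Fourier transform has stretched-exponential decay. The arguments of $V$ are commuting system variables with a nonsingular Ito matrix.

We prove a dichotomy. Either the perturbation leaves the integrated quadratic cost unchanged, or the QEF is infinite for every positive amplitude, time horizon and risk sensitivity. In the second case, the cost has no large deviations bound which is exponential in the horizon $T$. If, in addition, the Fourier transform of $V$ decays exponentially, then the tail of the cost is $\exp(-x^{1/2+o(1)})$, and for small amplitudes its upper large deviations have probability $\exp(-T^{1/2+o(1)})$. If the transform has compact support, as for the Josephson cosine, then the tail bound provided by the nominal QEF rate remains valid for $T\ll\ln^2\epsilon$ and fails for $T\gg\ln^2\epsilon$.

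## Abbreviations

| | |
|---|---|
| CCR | canonical commutation relation |
| OQHO | open quantum harmonic oscillator |
| QEF | quadratic-exponential functional |
| QSDE | quantum stochastic differential equation |

## 1. Introduction

Much of quantum control design is carried out on open quantum harmonic oscillators (OQHOs), whose variables obey linear quantum stochastic differential equations (QSDEs) [1, 2]. These models idealise devices with small anharmonicities. The value of a performance guarantee for the linear model therefore depends on how much of it passes to nearby nonlinear systems.

The quadratic-exponential functional (QEF) [3] is the expectation of $\mathrm e^{\theta Q/2}$, where $Q$ is the integral of a quadratic form of the system variables over $[0,T]$. It carries the classical risk-sensitive cost [4] over to the quantum setting without the time ordering used in [5]. For OQHOs, its growth rate has been expressed in the frequency domain [6, 7] and minimised over feedback controllers [8, 9]. Vladimirov and Petersen [10] computed this rate in state space by reducing it to the QEF rate of a classical Gaussian process. Their motivation includes exponential tail bounds for $Q$ and a lower sensitivity to unmodelled dynamics, such as nonlinearities.

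For classical systems, such robustness is immediate. A bounded force of size $\epsilon$ moves the trajectory of a stable linear system by $O(\epsilon)$, so the perturbed cost satisfies $Q_\epsilon\leqslant(1+\epsilon)Q_0+C\epsilon T$, and this inequality can be exponentiated. The same inequality holds for quantum costs as quadratic forms. However, the exponential is not operator monotone, and the argument stops there.

Earlier work on nonlinear perturbations of OQHOs addresses mean square stability [11, 12, 13], corrections to the invariant state [14], and sufficient conditions for boundedness of one-time exponential moments [15]. It is also known that a nonsmooth potential produces heavy momentum tails in bound states [16]. These results concern a single moment of time. Large deviations and concentration bounds for quantum Markov processes [17, 18] concern commuting measurement records. Neither group determines the tail of $Q_\epsilon$, whose moments involve noncommuting variables at many times in all orders. Operator comparison does not determine it either, since a quantum cost can be deterministic and yet dominate an observable with an unbounded distribution (see Section 8).

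The present paper shows that the classical robustness has no quantum analogue, and determines what remains of it. We consider stable OQHOs with vacuum inputs and an invariant Gaussian initial state. They are perturbed by a bounded potential of commuting variables with a nonsingular Ito matrix. The Fourier transform of the potential is assumed to have stretched-exponential decay. Unless the potential is exactly decoupled from the cost, the following results hold.

- The QEF is infinite for all positive amplitudes, horizons and risk sensitivities (Theorem 2).
- The probability of $Q_\epsilon\geqslant aT$ is at least $\exp(-C\sqrt T\ln^2(T/\epsilon))$ for every fixed $a$ and large $T$ (Theorem 3).
- If the Fourier transform decays exponentially, the exponent $1/2$ is exact, both for the tail at a fixed horizon and, at small amplitudes, for large deviations above the nominal mean (Theorem 4).
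- If the Fourier transform has compact support, the nominal QEF rate certifies tail bounds up to horizons of order $\ln^2\epsilon$, and not beyond them (Theorem 5).

The main difficulty is to exclude cancellations in the perturbation series at every amplitude. We use the fact that field annihilation operators, commuted through a product of system variables towards the vacuum, differentiate it with respect to the noise path. Three derivatives along a short pulse remove the quadratic cost at leading order and isolate a third derivative of the potential. This recalls the effect of dither in classical nonlinear systems [19]. For the upper bounds, we adapt Maassen's estimate of the Dyson series [20] and an argument on the leakage between spectral subspaces in the spirit of Arad, Kuwahara and Landau [21].

Section 2 introduces the systems, and Section 3 collects preliminary moment bounds. Section 4 proves the inequality obtained from short pulses. Section 5 derives the divergence of the QEF and the lower tail bound. Section 6 gives the upper bounds, and Section 7 locates the horizon of validity of the nominal QEF rate. Section 8 treats a cavity with a Josephson junction, and Section 9 concludes.

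## 2. Open quantum harmonic oscillators with anharmonic perturbations

The nominal system has a vector $X$ of $n$ self-adjoint variables governed by

$$
\mathrm dX=AX\,\mathrm dt+B\,\mathrm dW,\qquad \mathrm dW\mathrm dW^{\mathrm T}=\Omega\,\mathrm dt,\qquad \Omega:=I_m+iJ. \tag{1}
$$

Here $A$ and $B$ are real, $A$ is Hurwitz throughout the paper, and $J$ is real antisymmetric with $J^2=-I_m$. We let the quantum Wiener process $W$ run over the whole time axis, on a Fock space $\mathfrak F$ with vacuum vector $\psi$ and number operator $N$. Then

$$
X(t):=\int_{-\infty}^t\mathrm e^{(t-s)A}B\,\mathrm dW(s),\qquad [X(t),X(s)^{\mathrm T}]=2i\Lambda(t-s), \tag{2}
$$

together with the expectation $\mathbf E(\cdot):=\langle\psi,\cdot\,\psi\rangle$, realises the invariant Gaussian state used in [10]. The kernel of these canonical commutation relations (CCRs) is $\Lambda(t)=\mathrm e^{tA}\Theta=-\Lambda(-t)^{\mathrm T}$ for $t\geqslant0$. The real matrices $\Gamma$ and $\Theta$ are determined by

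$$
A(\Gamma+i\Theta)+(\Gamma+i\Theta)A^{\mathrm T}+B\Omega B^{\mathrm T}=0 .
$$

The matrix $\Theta$ may be singular, so that (1) also covers closed loops with classical controller variables.

For $f\in L^2(\mathbb R,\mathbb C^m)$, put $\varphi(f):=\int f^{\mathrm T}\mathrm dW$. Let $\mathfrak F_p$ be the subspace with at most $p$ particles. Then $\varphi(f)\mathfrak F_p\subset\mathfrak F_{p+1}$, and

$$
[\varphi(f),\varphi(g)]=2i\int f^{\mathrm T}Jg\,\mathrm dt,\qquad \|\varphi(f)\phi\|\leqslant2\sqrt{p+1}\,\|f\|\|\phi\|\quad(\phi\in\mathfrak F_p). \tag{3}
$$

The perturbation depends on $q:=ZX$, where $Z\in\mathbb R^{d\times n}$ satisfies

$$
Z\Theta Z^{\mathrm T}=0,\qquad ZB\Omega B^{\mathrm T}Z^{\mathrm T}\succ0 . \tag{4}
$$

Thus the entries of $q(t)$ commute and have a nonsingular Ito matrix. For $d=1$, the condition (4) reduces to $ZB\neq0$, which holds for every $Z\ne0$ under the assumption $BB^{\mathrm T}\succ0$ of [10].

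The potential is a real function on $\mathbb R^d$ of the form

$$
V(y)=\int\mathrm e^{iu^{\mathrm T}y}\mu(\mathrm du),\qquad \int\mathrm e^{|u|^\gamma}|\mu|(\mathrm du)<\infty\quad\text{for some }\gamma\in(0,1], \tag{5}
$$

where $\mu$ is a complex measure. This class includes trigonometric polynomials, Gaussian and Lorentzian wells, and compactly supported Gevrey functions. Since it is invariant under scaling, we take the amplitude $\epsilon$ in $(0,1]$ without loss of generality.

When $\epsilon V(q)$ is added to the Hamiltonian for $t\geqslant0$, the system variables become $X_\epsilon(t):=U(t)^\dagger X(t)U(t)$, with the unitary propagator

$$
U(t):=\sum_{p\geqslant0}(-i\epsilon)^p\int_{t>s_1>\dots>s_p>0}V(q(s_1))\cdots V(q(s_p))\,\mathrm ds_1\cdots\mathrm ds_p. \tag{6}
$$

Differentiating $U(s)^\dagger X(t)U(s)$ in $s$ gives the integral form of the perturbed QSDE:

$$
\delta(t):=X_\epsilon(t)-X(t)=2\epsilon\int_0^t\mathrm e^{(t-s)A}\Theta Z^{\mathrm T}\,U(s)^\dagger\nabla V(q(s))U(s)\,\mathrm ds. \tag{7}
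$$

In particular, $\delta(t)$ has operator norm $O(\epsilon)$ uniformly in $t$.

Fix a weighting matrix $S\in\mathbb R^{n\times n}$, possibly singular, and write $\xi:=SX$. The cost and its QEF are

$$
Q_\epsilon:=\int_0^TU(t)^\dagger\xi(t)^{\mathrm T}\xi(t)U(t)\,\mathrm dt,\qquad \Xi^\epsilon_{\theta,T}:=\mathbf E\,\mathrm e^{\theta Q_\epsilon/2}. \tag{8}
$$

For real $f$, the operator $\mathrm e^{i\varphi(f)}$ is bounded in the graph norm of $N^M$, with a bound polynomial in $\|f\|$. Hence $U(t)$, $U(t)^\dagger$ and $Q_\epsilon$ preserve $\mathcal D:=\bigcap_M\operatorname{dom}N^M$. We identify $Q_\epsilon$ with its Friedrichs extension from $\mathcal D$, and $\mathbf P$ refers to its spectral distribution in the state $\psi$.

The nominal mean cost rate is $a_0:=\operatorname{Tr}(S\Gamma S^{\mathrm T})$. The nominal QEF rate is $\Upsilon(\theta):=\limsup_{T\to\infty}T^{-1}\ln\Xi^0_{\theta,T}$, which is the quantity studied in [6, 7, 10]. Chebyshev's inequality gives

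$$
\limsup_{T\to\infty}\frac1T\ln\mathbf P(Q_0\geqslant aT)\leqslant\Upsilon(\theta)-\frac{\theta a}2,\qquad\theta>0. \tag{9}
$$

We call the potential *visible* if

$$
S\mathrm e^{tA}\Theta Z^{\mathrm T}\nabla V(y)\neq0\quad\text{for some }t\geqslant0,\ y\in\mathbb R^d. \tag{10}
$$

In the setting of [10], where $S=I_n$ and $\det\Theta\neq0$, every nonconstant potential is visible.

In what follows, $T\geqslant T_0$ for an arbitrary fixed $T_0>0$. The letters $c$, $C$ denote positive constants which may change from line to line. They may depend on $A,B,S,Z,V,T_0$ but, unless stated otherwise, not on $\epsilon$, $T$ or the integers $j$, $k$. For a moment order $k\geqslant1$, we write

$$
K:=k(T+2).
$$

## 3. Preliminary bounds on moments of the cost

We begin with the nominal cost.

**Lemma 1.** *The finite-particle vectors form a core for $Q_0$ and for $Q_0^2$. For every $a>a_0$, there are $c,C>0$ such that*

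$$
\mathbf P(Q_0\geqslant x)\leqslant C\mathrm e^{-cx},\qquad x\geqslant aT. \tag{11}
$$

*Proof.* Split $\xi=\xi^-+\xi^+$ into its annihilation and creation parts, and let $\phi\in\mathfrak F_p$. Since convolution with $S\mathrm e^{tA}B$ is bounded on $L^2$, we have $\int_0^T\|\xi^-(t)\phi\|^2\mathrm dt\leqslant Cp\|\phi\|^2$. The CCRs give $\|\xi^+(t)\phi\|^2=a_0\|\phi\|^2+\|\xi^-(t)\phi\|^2$. Therefore,

$$
\|Q_0^{1/2}\phi\|\leqslant(\sqrt{a_0T}+C\sqrt p)\|\phi\| .
$$

As $Q_0\mathfrak F_p\subset\mathfrak F_{p+2}$, it follows that $\|Q_0\phi\|\leqslant(\sqrt{a_0T}+C\sqrt{p+2})^2\|\phi\|$.

Finite-particle vectors are thus analytic for $Q_0$ and semianalytic for $Q_0^2$. The core properties follow from the theorems of Nelson and Nussbaum [22, Theorems X.39, X.40]. Moreover, $\|Q_0^k\psi\|\leqslant(\sqrt{a_0T}+C\sqrt k)^{2k}$. Chebyshev's inequality with $k=\lfloor cx\rfloor$ and small $c$ gives (11). ∎

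The next lemma allows the test functions of Weyl operators to be slightly complex. Its operators act on the span of the vectors $\varphi(g_1)\cdots\varphi(g_p)\mathrm e^{\varphi(f)}\psi$. There they obey the CCRs and depend holomorphically on their test functions.

**Lemma 2.** *Let $w$ be a product, in any order, of finitely many exponentials $\mathrm e^{i\varphi(f_b)}$ and of $p$ factors $\varphi(g_l)+c_l$, where*

$$
\sum_b\|f_b\|\leqslant\ell,\qquad\sum_b\|\operatorname{Im}f_b\|\leqslant\frac1{1+\ell},\qquad\|g_l\|+|c_l|\leqslant1 .
$$

*Then $\|w\psi\|\leqslant C^{p+1}(1+p+\ell)^p$. If all the $f_b$ are real, then $\|N^Mw\psi\|\leqslant(C(1+p+M+\ell))^{p+2M}$ for every integer $M\geqslant0$.*

*Proof.* Move the exponentials to the left. By (3), this changes each $c_l$ by at most $2\ell$. The linear factors then produce a vector $\phi\in\mathfrak F_p$ with $\|\phi\|\leqslant(C(1+p+\ell))^p$.

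Put $f:=\sum_bf_b$. The product of the exponentials equals $\mathrm e^{i\varphi(\operatorname{Re}f)}\mathrm e^{-\varphi(\operatorname{Im}f)}$ times a scalar of modulus at most $\mathrm e^2$. The first operator is unitary. For the second, (3) and the inequality $(p+l)!\leqslant2^{p+l}p!\,l!$ give

$$
\|\mathrm e^{-\varphi(\operatorname{Im}f)}\phi\|\leqslant\sum_{l\geqslant0}\frac{2^l}{l!}\sqrt{\frac{(p+l)!}{p!}}\,\|\phi\|\leqslant C2^{p/2}\|\phi\|.
$$

For real $f$, we have $N\mathrm e^{i\varphi(f)}=\mathrm e^{i\varphi(f)}(N+\varphi(f')+\|f\|^2)$ with $\|f'\|=\|f\|$. Applying this identity $M$ times proves the last assertion. ∎

Unitarity of the propagator yields a crude moment bound which is polynomial in the horizon.

**Lemma 3.** *Under (4) and (5), $\|Q_\epsilon^k\psi\|\leqslant K^{Ck}$ for all $k\geqslant1$.*

*Proof.* By (8), the vector $Q_\epsilon^k\psi$ is an integral over $[0,T]^k$ of $n^k$ products. Each contains $2k$ propagators or their adjoints, and $2k$ entries of $\xi$. Commute these entries to the right. This gives at most $(2k+1)^{2k}$ terms, in which every entry either reaches $\psi$ or enters a nested commutator with one propagator.

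For a linear field $\varphi$,

$$
[\varphi,U(t)]=-i\epsilon\int_0^tU(t)U(s)^\dagger[\varphi,V(q(s))]U(s)\,\mathrm ds .
$$

By iteration, a $p$-fold commutator is a sum over the at most $p^p$ partitions of the $p$ fields into blocks. A block of size $l$ contributes one time integration and an operator of norm at most $C^l\int|u|^l|\mu|(\mathrm du)\leqslant(Cl^{1/\gamma})^l$. All the other factors are unitary. The commutator therefore has norm at most $(C(T+1)p^{1+1/\gamma})^p$. The fields which reach $\psi$ are bounded by (3), and the assertion follows since $K\geqslant2$. ∎

## 4. A multiplier inequality from short pulses

Fix $z\in\mathbb R^d$, and define a bounded self-adjoint operator

$$
Y:=V_z(q(0)),\qquad V_z:=(z^{\mathrm T}\nabla)^3V .
$$

The following theorem limits how much the moments of the cost can grow when the state is multiplied by $Y$. Each multiplication costs only a factor polynomial in $K$.

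**Theorem 1.** *Under (4) and (5), there is a constant $C$, depending also on $z$, such that*

$$
\|Q_\epsilon^kY^j\psi\|\leqslant\Big(\frac{K^C}\epsilon\Big)^j\big(\|Q_\epsilon^k\psi\|+1\big),\qquad0\leqslant j\leqslant k. \tag{12}
$$

*Proof.* Let $j\geqslant1$. We call $\mathrm e^{iu^{\mathrm T}q(s)}$ a *Weyl letter* and $\xi(t)^{\mathrm T}\xi(t)$ a *cost letter*. A *word* is a product of letters, and its *length* $\ell$ is the sum of $|u|$ over its Weyl letters. By (5), (6) and (8), the vector $Q_\epsilon^k\psi$ is an integral of vectors $w\psi$ over words with $k$ cost letters. By Lemma 2, this integral converges in the graph norm of every power of $N$.

*Step 1: annihilation operators.* By (4), there is $\chi\in\mathbb C^m$ such that $v:=B\overline\Omega\chi$ satisfies $Zv=z$. For $l=1,\dots,j$, let $b_l$ be the symmetric tent function of height one on $\mathcal I_l:=((l-1)/j,\,l/j)$, extended by zero. Then $\int b_l^3=1/(4j)$. For small $\sigma>0$, put $\tau:=\sigma^2$ and

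$$
\mathfrak a_l:=\frac1{2\tau}\int_0^\tau b_l'(t/\tau)\,(\overline\Omega\chi)^{\mathrm T}\mathrm dW(t).
$$

Since $\Omega\overline\Omega=0$, these are annihilation operators. Their test functions have norms at most $C\sqrt j/\sigma$. Thus $\mathfrak a_l\psi=0$, and

$$
\|\mathfrak a_1^3\cdots\mathfrak a_j^3\phi\|\leqslant(C\sqrt j/\sigma)^{3j}\|N^{3j/2}\phi\|,\qquad\phi\in\mathcal D. \tag{13}
$$

From (2), (3) and integration by parts,

$$
h_l(t):=[\mathfrak a_l,X(t)]=b_l(t/\tau)v+\int_0^tA\mathrm e^{(t-s)A}v\,b_l(s/\tau)\,\mathrm ds. \tag{14}
$$

Let $w_\zeta$ be the word $w$ with $X$ replaced by $X+\sum_l\zeta_lh_l$. Commutation with $\mathfrak a_l$ acts on $w_\zeta$ as $\partial_{\zeta_l}$, and hence

$$
\mathfrak a_1^3\cdots\mathfrak a_j^3\,w\psi=\partial_{\zeta_1}^3\cdots\partial_{\zeta_j}^3w_\zeta\psi\big|_{\zeta=0}. \tag{15}
$$

*Step 2: change of time.* Let $t_\tau$ be the continuous piecewise linear function with $t_\tau(0)=0$ whose slope is $\tau$ on $[0,1]$, is $1-\tau/T$ on $[1,T+1]$, and is $1$ elsewhere. It maps $[0,T+1]$ onto $[0,T]$.

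The map $f\mapsto\sqrt{t_\tau'}\,f\circ t_\tau$ is an isometry of $L^2$ commuting with $J$, including at $\tau=0$. Its second quantisation $R_\sigma$ is an isometry of $\mathfrak F$ which fixes $\psi$. It satisfies $R_\sigma X(t_\tau(r))=\widetilde X_\sigma(r)R_\sigma$, where

$$
\widetilde X_\sigma(r):=\int_{-\infty}^r\mathrm e^{(t_\tau(r)-t_\tau(s))A}B\sqrt{t'_\tau(s)}\,\mathrm dW(s).
$$

Define $\sigma_0>0$ by $4\sigma_0^2=\min(1,T_0/2)$. We have $\sqrt{t_\tau'}=\sigma$ on $[0,1]$ and $|t_\tau-t_0|\leqslant|\tau|$ everywhere. Hence the test functions of $\widetilde X_\sigma(r)$ extend holomorphically to $|\sigma|\leqslant2\sigma_0$, with $L^2$-norms bounded uniformly in $r$ and $T$. In the new time, (14) becomes

$$
h_l(t_\tau(r))=b_l(r)v+\tau g_l(r,\tau),\qquad g_l(r,\tau):=\int_0^rA\mathrm e^{(t_\tau(r)-t_\tau(s))A}v\,b_l(s)\,\mathrm ds. \tag{16}
$$

The functions $g_l$ are holomorphic and uniformly bounded on the same disc.

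For $0<\sigma\leqslant\sigma_0$, put $F(\sigma):=R_\sigma\mathfrak a_1^3\cdots\mathfrak a_j^3Q_\epsilon^k\psi$. By (15),

$$
F(\sigma)=\int\Big(\prod_{\text{letters}}t'_\tau(r)\Big)\,\partial_{\zeta_1}^3\cdots\partial_{\zeta_j}^3\widetilde w_{\sigma,\zeta}\psi\big|_{\zeta=0}\ \varpi(\mathrm dw). \tag{17}
$$

Here $r$ is the new time of a letter, and $\widetilde w_{\sigma,\zeta}$ is formed from $\widetilde X_\sigma$ and the shifts (16). The measure $\varpi$ comes from (5), (6) and (8) on the interval $[0,T+1]$. It does not depend on $\sigma$, because $t_\tau$ preserves the order of times. Subadditivity of $\ell\mapsto\ell^\gamma$ gives

$$
\int2^{\#\text{letters}}\,\mathrm e^{\ell^\gamma}|\varpi|(\mathrm dw)\leqslant(2T+2)^k\mathrm e^{Ck(T+1)}\leqslant\mathrm e^{CK}. \tag{18}
$$

*Step 3: derivatives of $F$.* Put $M:=\lceil2K\rceil$, so that $M\geqslant4j$. Consider a word of length $\ell$. Lemma 2 applies, after rescaling by constants, when $\sigma$ is within $c(1+\ell)^{-2}$ of $[0,\sigma_0]$ and $|\zeta_l|\leqslant1/(j(1+\ell))$. In this region, the shifts contribute a scalar of modulus at most $\mathrm e^C$ to the product of the Weyl letters. Hence $\|\widetilde w_{\sigma,\zeta}\psi\|\leqslant(C(k+\ell))^{2k}$.

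By Cauchy's estimates in $\zeta$ and $\sigma$, the Taylor coefficients of order at most $M$ of the integrand in (17), at any point of $[0,\sigma_0]$, are bounded by

$$
2^{\#\text{letters}}(C(M+\ell))^{CM}\leqslant2^{\#\text{letters}}K^{CM}\mathrm e^{\ell^\gamma}.
$$

In view of (18), $F$ extends to an $M$ times continuously differentiable function on $[0,\sigma_0]$, and it can be differentiated under the integral. Together with the second part of Lemma 2, this gives a constant $C_1$ such that

$$
\sup_{[0,\sigma_0]}\frac{\|F^{(M)}\|}{M!}\leqslant K^{C_1M},\qquad\|N^MQ_\epsilon^k\psi\|\leqslant K^{C_1M},\qquad\sigma_1:=K^{-C_1}\leqslant\sigma_0. \tag{19}
$$

*Step 4: the leading coefficient.* Write $\operatorname{ad}_Y:=[Y,\cdot\,]$ and $\kappa:=\epsilon/(4j)$. We claim that

$$
F(\sigma)=\sigma^{2j}(i\kappa)^jR_0\operatorname{ad}_Y^j(Q_\epsilon^k)\psi+O(\sigma^{2j+1}),\qquad\sigma\to0. \tag{20}
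$$

Expand (17) by the Leibniz rule, and split every shift into the two summands of (16). In a resulting term, let $n_l$ be the number of letters with times in $\mathcal I_l$ plus the number of factors $g_l$. Each such letter or factor carries one power of $\tau$. The term is therefore $\tau^{n_1+\dots+n_j}$ times a function holomorphic at $\sigma=0$.

If no letter lies in $\mathcal I_l$, every factor $b_l$ vanishes, so a nonzero term has $n_l=3$. Thus $n_l\geqslant1$ in all nonzero terms. Equality requires that exactly one letter lies in $\mathcal I_l$ and that it receives all three derivatives $\partial_{\zeta_l}$ through $b_lv$. A cost letter is quadratic and vanishes under three derivatives, so this must be a Weyl letter.

At $\sigma=0$, we have $\widetilde X_0(r)=X(0)$ for $r\in[0,1]$. Integration of the letter over $u$ and $r\in\mathcal I_l$, including its amplitude $\epsilon$, gives

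$$
\epsilon\int b_l^3\,\mathrm dr\int(iu^{\mathrm T}z)^3\mathrm e^{iu^{\mathrm T}q(0)}\mu(\mathrm du)=\kappa Y .
$$

This factor stands either at the right end of a propagator, with coefficient $-i$, or at the left end of an adjoint propagator, with coefficient $i$. The remaining letters have $r>1$ and reassemble the copies of $Q_\epsilon$. So the coefficient of $\sigma^{2j}$ in $F$ is the coefficient of $\rho_1\cdots\rho_j$ in

$$
R_0\Big(\prod_l(1+i\rho_l\kappa Y)\ Q_\epsilon\prod_l(1-i\rho_l\kappa Y)\Big)^k\psi .
$$

Modulo the squares $\rho_l^2$, the factors between neighbouring copies of $Q_\epsilon$ cancel. This proves (20).

*Step 5: extraction of the coefficient.* Split the spectrum of $N$ at $K^{C_1}$. By (19),

$$
\|N^{3j/2}Q_\epsilon^k\psi\|\leqslant K^{3jC_1/2}(\|Q_\epsilon^k\psi\|+1).
$$

Let $P$ be the Taylor polynomial of $F$ at zero of degree $M-1$. Again by (19), $\|F-P\|\leqslant1$ on $[0,\sigma_1]$. Combining these bounds with (13) yields

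$$
\sup_{0\leqslant\sigma\leqslant\sigma_1}\|\sigma^{3j}P(\sigma)\|\leqslant K^{Cj}(\|Q_\epsilon^k\psi\|+1).
$$

By Markov's inequality [23], differentiation increases the supremum norm on $[0,\sigma_1]$ of a polynomial of degree at most $D$ by at most the factor $2D^2/\sigma_1$. By duality, this also holds for vector polynomials. Apply it $5j$ times with $D=M+3j$. In view of (20), we obtain

$$
\|\operatorname{ad}_Y^j(Q_\epsilon^k)\psi\|\leqslant(K^C/\epsilon)^j(\|Q_\epsilon^k\psi\|+1).
$$

This holds for every $j\leqslant k$. Since $Y$ is bounded and

$$
Q_\epsilon^kY^j=\sum_{l=0}^j(-1)^l\binom jlY^{j-l}\operatorname{ad}_Y^l(Q_\epsilon^k)
$$

on $\mathcal D$, the inequality (12) follows. ∎

## 5. Divergence of the quadratic-exponential functional

In classical probability, multiplying a density by a bounded function cannot make a tail heavier. A quantum state, however, gains momentum when it is multiplied by an oscillating phase. We now use this to turn (12) into a lower bound.

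**Theorem 2.** *Suppose (4) and (5) hold. If $V$ is not visible, then $Q_\epsilon=Q_0$. If $V$ is visible, then there are $c,C>0$ such that, with $L:=\ln(K/\epsilon)$,*

$$
\big(\mathbf E\,Q_\epsilon^{2k}\big)^{1/(2k)}\geqslant c\,\Big(\frac kL\Big)^2\qquad\text{whenever }k\geqslant CL. \tag{21}
$$

*In the visible case, $\Xi^\epsilon_{\theta,T}=+\infty$ for all $\epsilon\in(0,1]$, $\theta>0$ and $T>0$.*

*Proof.* The first assertion follows from (7) and (10). Let $V$ be visible.

For some $t$, the function $S\mathrm e^{tA}\Theta Z^{\mathrm T}\nabla V$ is the Fourier transform of a nonzero vector measure with no atom at the origin. Multiplication by $(u^{\mathrm T}z)^3$ cannot annihilate this measure for every coordinate vector $z$. We can therefore choose $z$ such that $S\mathrm e^{tA}\Theta Z^{\mathrm T}\nabla V_z(y)$ is not identically zero. By analyticity in $t$, it does not vanish identically on $[0,T_0]\times\mathbb R^d$ either. The condition (4) implies $Z\Gamma Z^{\mathrm T}\succ0$, so $q(0)$ has an everywhere positive Gaussian density. Consequently,

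$$
\kappa_0^2:=\int_0^{T_0}\|S\mathrm e^{tA}\Theta Z^{\mathrm T}\nabla V_z(q(0))\psi\|^2\,\mathrm dt>0 .
$$

Put $\lambda:=j/(6\|V_z\|_\infty)$, and let $P_j$ be the Taylor polynomial of $s\mapsto\mathrm e^{i\lambda s}$ of degree $j$. Since $(j/6)^j/j!\leqslant(\mathrm e/6)^j<1/2$, Taylor's formula gives

$$
|P_j|\leqslant3/2,\qquad|P_j'|\geqslant\lambda/2\qquad\text{on the range of }V_z .
$$

Let $\phi:=P_j(Y)\psi$. By (2) and (7),

$$
SX_\epsilon(t)\phi=2iP_j'(Y)\,S\mathrm e^{tA}\Theta Z^{\mathrm T}\nabla V_z(q(0))\psi+P_j(Y)\xi(t)\psi+S\delta(t)\phi .
$$

The last two terms are bounded uniformly in $j$. Taking norms in $L^2([0,T_0])$ gives $\|Q_\epsilon^{1/2}\phi\|\geqslant\lambda\kappa_0-C\geqslant cj$ for all $j$ above a constant $j_0$. Jensen's inequality for the spectral measure of $\phi$ then implies

$$
\|Q_\epsilon^k\phi\|\geqslant\frac{\|Q_\epsilon^{1/2}\phi\|^{2k}}{\|\phi\|^{2k-1}}\geqslant(cj)^{2k}.
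$$

The absolute values of the coefficients of $P_j$ sum to at most $\mathrm e^\lambda\leqslant C^j$. Hence Theorem 1 yields

$$
(cj)^{2k}\leqslant(K^C/\epsilon)^j(\|Q_\epsilon^k\psi\|+1),\qquad j_0\leqslant j\leqslant k .
$$

Take $j:=\lfloor k/L\rfloor$, which is admissible when $k/L$ is large enough. Then $(K^C/\epsilon)^j\leqslant\mathrm e^{Ck}$, and so $\|Q_\epsilon^k\psi\|+1\geqslant(ck/L)^{2k}$. This proves (21).

Finally, for fixed $\epsilon$ and $T$ we have $L\sim\ln k$, so that

$$
\Xi^\epsilon_{\theta,T}\geqslant\frac{(\theta/2)^{2k}}{(2k)!}\,\mathbf E\,Q_\epsilon^{2k}\geqslant\Big(\frac{c\,\theta k}{4L^2}\Big)^{2k}\to\infty,\qquad k\to\infty .
$$

Since $T_0$ is arbitrary, this covers every $T>0$. ∎

By Lemma 1, the nominal QEF is finite for small $\theta$. Thus, under (4) and (5), the perturbed QEF is finite for some $\theta>0$ if and only if

$$
SA^l\Theta Z^{\mathrm T}\nabla V\equiv0,\qquad l=0,\dots,n-1 .
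$$

In a stable linear closed loop satisfying (4), attenuating the nonlinear force is therefore not enough. The QEF is finite only under exact decoupling.

The moment bound also gives a tail bound which is uniform in the horizon.

**Theorem 3.** *Suppose (4) and (5) hold and $V$ is visible. Then there are $C,x_0>0$ such that, for all $\epsilon\in(0,1]$ and $T\geqslant T_0$,*

$$
\mathbf P(Q_\epsilon\geqslant x)\geqslant\exp\big(-C\sqrt x\,\ln^2(x/\epsilon)\big),\qquad x\geqslant\max(T,x_0). \tag{22}
$$

*In particular, $T^{-1}\ln\mathbf P(Q_\epsilon\geqslant aT)\to0$ as $T\to\infty$, for all fixed $a>0$ and $\epsilon\in(0,1]$.*

*Proof.* Put

$$
k:=\lceil C_2\sqrt x\,\ln(x/\epsilon)\rceil. \tag{23}
$$

For any fixed $C_2$ and sufficiently large $x_0$, we have $L\leqslant4\ln(x/\epsilon)$. Choosing first $C_2$ and then $x_0$ large, we obtain $\mathbf E\,Q_\epsilon^{2k}\geqslant(2x)^{2k}$ from (21).

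By the Paley–Zygmund inequality, a nonnegative random variable $\mathsf Z$ is at least half its mean with probability at least $(\mathbf E\mathsf Z)^2/(4\mathbf E\mathsf Z^2)$. For $\mathsf Z=Q_\epsilon^{2k}$, this gives

$$
\mathbf P(Q_\epsilon\geqslant x)\geqslant\frac14\bigg(\frac{2x}{\|Q_\epsilon^{2k}\psi\|^{1/(2k)}}\bigg)^{4k}. \tag{24}
$$

By Lemma 3, the denominator is at most $(x/\epsilon)^C$, which proves (22). The last assertion follows by taking $x=\max(a,1)T$. ∎

## 6. Upper bounds for analytic potentials

We now consider potentials with exponentially decaying Fourier transforms. Put

$$
\|V\|_{\alpha}:=\int\mathrm e^{\alpha|u|}|\mu|(\mathrm du),
$$

and suppose that $\|V\|_{4\alpha}<\infty$ for some $\alpha\geqslant\alpha_0>0$. The constants in the next two lemmas may depend on $\alpha_0$ but not on $\alpha$. In this section, words consist of Weyl letters only. The first lemma is a weighted form of the estimate in [20].

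**Lemma 4.** *There are $\mathbb C^n$-valued measures $\nu_t$ on words such that $S\delta(t)=\int w\,\nu_t(\mathrm dw)$ and*

$$
\eta:=\sup_{0\leqslant t\leqslant T}\int\mathrm e^{2\alpha\ell(w)}|\nu_t|(\mathrm dw)<\infty .
$$

*If $\epsilon\|V\|_{4\alpha}\leqslant c$, then $\eta\leqslant C\epsilon\|V\|_{4\alpha}$ for all $T$.*

*Proof.* Let $w=\prod_b\mathrm e^{iu_b^{\mathrm T}q(s_b)}$ with all $s_b\geqslant s$. Then

$$
U(s)^\dagger wU(s)=w+i\epsilon\int_0^s\!\!\int U(r)^\dagger[\mathrm e^{iu^{\mathrm T}q(r)},w]U(r)\,\mu(\mathrm du)\,\mathrm dr .
$$

The commutator equals $(\mathrm e^{i\vartheta}-1)\,w\,\mathrm e^{iu^{\mathrm T}q(r)}$, where $\vartheta$ is real and

$$
|\vartheta|\leqslant|u|\,G_w(r),\qquad G_w(r):=2\sum_b|u_b|\,\|Z\Lambda(s_b-r)Z^{\mathrm T}\| .
$$

Iterate this identity. Let $m_p(w,s)$ be the total variation of the terms of order at most $p$, weighted by $\mathrm e^{2\alpha\ell'}$, where $\ell'$ is the added length. The bound $|\mathrm e^{i\vartheta}-1|\leqslant2$ gives convergence of the expansion and $m_p\leqslant\exp(2\epsilon T\|V\|_{2\alpha})$. Substitution into (7) defines $\nu_t$ and shows that $\eta<\infty$.

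The bound $|\mathrm e^{i\vartheta}-1|\leqslant|\vartheta|$ gives

$$
m_{p+1}(w,s)\leqslant1+\epsilon\int_0^sG_w(r)\int|u|\mathrm e^{2\alpha|u|}\,m_p(w\mathrm e^{iu^{\mathrm T}q(r)},r)\,|\mu|(\mathrm du)\,\mathrm dr .
$$

Put $\lambda_1:=1+2\int_0^\infty\|Z\Lambda(t)Z^{\mathrm T}\|\mathrm dt$, and suppose $\epsilon\|V\|_{4\alpha}\leqslant\alpha_0^2/\lambda_1$. Then $\epsilon\int|u|\mathrm e^{3\alpha|u|}|\mu|(\mathrm du)\leqslant\alpha/\lambda_1$. We claim that

$$
m_p(w,s)\leqslant E_w(s):=\exp\Big(\frac\alpha{\lambda_1}\int_0^sG_w(r)\,\mathrm dr\Big).
$$

This holds for $p=0$. If it holds for $p$, then $m_p(w\mathrm e^{iu^{\mathrm T}q(r)},r)\leqslant E_w(r)\mathrm e^{\alpha|u|}$, and hence $m_{p+1}(w,s)\leqslant1+\int_0^sE_w'(r)\,\mathrm dr=E_w(s)$.

In particular, $m_p(\mathrm e^{iu^{\mathrm T}q(s)},s)\leqslant\mathrm e^{\alpha|u|}$. Since $A$ is Hurwitz, (7) now gives the uniform bound on $\eta$. ∎

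The next lemma compares the spectral subspaces of the two costs and involves no quantum state. Let $\Pi_x$ be the spectral projection of $Q_0$ for the interval $[0,x]$.

**Lemma 5.** *For every $\varsigma\in(0,1]$, there is $C_\varsigma$ such that, for all $x\geqslant0$ and $k\geqslant1$,*

$$
\|Q_\epsilon^k\Pi_x\|^{1/k}\leqslant(1+\varsigma)x+\varsigma k+C_\varsigma\Big((\eta+\eta^2)T+\frac{k^2}{\alpha^2}\Big). \tag{25}
$$

*Proof.* We first show that $\xi$ raises the nominal cost by a bounded amount. The map $\mathcal X\phi:=\xi(\cdot)\phi$ into $L^2([0,T],\mathbb C^n)\otimes\mathfrak F$ extends to $\operatorname{dom}Q_0^{1/2}$, with $\|\mathcal X\phi\|=\|Q_0^{1/2}\phi\|$.

Let $\mathcal L$ be the self-adjoint integral operator on $L^2([0,T],\mathbb C^n)$ with kernel $4iS\Lambda(t-s)S^{\mathrm T}$. Its norm is at most a constant $\omega>0$ independent of $T$. On finite-particle vectors, (2) gives

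$$
\mathcal XQ_0=H\mathcal X,\qquad H:=I\otimes Q_0+\mathcal L\otimes I .
$$

By Lemma 1, this identity extends to $\operatorname{dom}Q_0^2$. For $\phi\in\operatorname{ran}\Pi_x$, we thus have $\|H^l\mathcal X\phi\|\leqslant x^{l+1/2}\|\phi\|$ for all $l$. So $\mathcal X\phi$ lies in the spectral subspace $|H|\leqslant x$. The two summands of $H$ commute, and hence

$$
(\mathcal X\phi)(t)\in(\operatorname{ran}\Pi_{x+\omega})^n\quad\text{for almost all }t. \tag{26}
$$

Next, let $w$ be a word of length $\ell$. Then $\xi(t)w=w(\xi(t)+h_w(t))$, where $h_w(t):=-2\sum_bS\Lambda(t-s_b)Z^{\mathrm T}u_b$. Both the $L^2$-norm and the supremum norm of $h_w$ are at most $C\ell$. By Lemma 4, with time integrals over $[0,T]$,

$$
\begin{aligned}
Q_\epsilon w\phi={}&w\big(Q_0+\|h_w\|^2\big)\phi+2w\int h_w^{\mathrm T}\mathcal X\phi\,\mathrm dt\\
&+\int\!\!\int w'w\,\big(2\mathcal X\phi+(2h_w+h_{w'})\phi\big)^{\mathrm T}\nu_t(\mathrm dw')\,\mathrm dt\\
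&+\int\!\!\int\!\!\int w''w'w\phi\ \nu_t(\mathrm dw'')^{\mathrm T}\nu_t(\mathrm dw')\,\mathrm dt .
\end{aligned} \tag{27}
$$

This holds on $\mathcal D$. It extends to $\phi\in\operatorname{dom}Q_0$, because the right-hand side is continuous in the graph norm of $Q_0$ and $Q_\epsilon$ is closed.

Put $x_p:=x+p\omega$. We say that $w\phi$ has *type* $(\ell,p)$ if $w$ has length $\ell$ and $\phi\in\operatorname{ran}\Pi_{x_p}$. By (26), the formula (27) writes $Q_\epsilon w\phi$ as a superposition of vectors of types $(\ell_1,p_1)$. Here $p_1=p+1$ in the terms containing $\mathcal X\phi$, and $p_1=p$ otherwise.

Let $\beta:=2\omega/\varsigma$, and weight each of these vectors by $\mathrm e^{\alpha(\ell_1-\ell)+\beta(p_1-p)}$. The integral of their weighted norms is at most $\|\phi\|$ times

$$
x_p+C\ell^2+C\mathrm e^\beta\sqrt{x_p}\,(\ell+\eta\sqrt T)+C\eta\sqrt T\,\ell+C\eta T+\eta^2T .
$$

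By the arithmetic-geometric mean inequality, this does not exceed

$$
\mathcal M(\ell,p):=(1+\varsigma)x_p+C_\varsigma\big(\ell^2+(\eta+\eta^2)T\big).
$$

The function $\mathcal M$ increases in both arguments. Induction on $k$, with closedness of $Q_\epsilon$ justifying its action under the integrals, therefore gives

$$
\|Q_\epsilon^kw\phi\|\leqslant\|\phi\|\sup_{\ell'\geqslant\ell,\ p'\geqslant p}\mathrm e^{-\alpha(\ell'-\ell)-\beta(p'-p)}\mathcal M(\ell',p')^k .
$$

Take the empty word and $p=0$. The inequalities $p'\mathrm e^{-\beta p'/k}\leqslant k/\beta$ and $\ell'^2\mathrm e^{-\alpha\ell'/k}\leqslant k^2/\alpha^2$ lead to (25). ∎

Splitting $\psi=(I-\Pi_x)\psi+\Pi_x\psi$ gives

$$
\sqrt{\mathbf P(Q_\epsilon\geqslant y)}\leqslant\sqrt{\mathbf P(Q_0>x)}+y^{-k}\|Q_\epsilon^k\Pi_x\|. \tag{28}
$$

The first term is controlled by the nominal QEF. The second is the correction which the nonlinearity requires.

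**Theorem 4.** *Suppose (4) holds, $V$ is visible, and $\|V\|_{4\alpha}<\infty$ for some $\alpha>0$.*

*(a) For all fixed $\epsilon\in(0,1]$ and $T>0$,*

$$
\mathbf P(Q_\epsilon\geqslant x)=\exp(-x^{1/2+o(1)}),\qquad x\to\infty .
$$

*(b) For every $a>a_0$, there is $\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$,*

$$
\mathbf P(Q_\epsilon\geqslant aT)=\exp(-T^{1/2+o(1)}),\qquad T\to\infty .
$$

*Proof.* The condition (5) holds with $\gamma=1/2$, so both lower bounds follow from Theorem 3.

For (a), apply (25) and (28) with $\varsigma=1$, $x=y/8$ and $k=\lfloor c\sqrt y\rfloor$. For small $c$ and large $y$, the right-hand side of (25) is at most $y/2$. Together with (11), this gives $\mathbf P(Q_\epsilon\geqslant y)\leqslant\mathrm e^{-c\sqrt y}$ for large $y$.

For (b), choose $a'\in(a_0,a)$ and $\varsigma$ such that $3\Delta:=a-(1+\varsigma)a'>0$. If $\epsilon\|V\|_{4\alpha}$ is small enough, Lemma 4 gives $C_\varsigma(\eta+\eta^2)\leqslant\Delta$ for all $T$. For $k=\lfloor c\min(T,\alpha\sqrt T)\rfloor$ with small $c$, we also have $\varsigma k+C_\varsigma k^2/\alpha^2\leqslant\Delta T$. With $x=a'T$, the right-hand side of (25) is then at most $(a-\Delta)T$. By (11) and (28),

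$$
\mathbf P(Q_\epsilon\geqslant aT)\leqslant C\exp\big(-c\min(T,\alpha\sqrt T)\big), \tag{29}
$$

the case $k=0$ being trivial. The constants in (29), and the smallness required of $\epsilon\|V\|_{4\alpha}$, depend on $a$ but not on $\alpha\geqslant\alpha_0$. ∎

## 7. Horizon of validity of the nominal QEF rate

By Theorem 3, the bound (9), whenever it is nontrivial, fails for the perturbed system at long horizons. For band-limited potentials, the order of the horizon at which this happens can be found exactly.

**Theorem 5.** *Suppose (4) holds, $V$ is visible, and $\mu$ has compact support. Let $a>a_0$.*

*(a) If $T\to\infty$ and $T=o(\ln^2\epsilon)$, then for every $\theta>0$,*

$$
\limsup\frac1T\ln\mathbf P(Q_\epsilon\geqslant aT)\leqslant\Upsilon(\theta)-\frac{\theta a}2 .
$$

*(b) There are $c,C,\epsilon_0>0$, depending on $a$, such that for $\epsilon\leqslant\epsilon_0$ and $\ln^2\epsilon\leqslant T\leqslant1/\epsilon$,*

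$$
\epsilon^{C\sqrt T}\leqslant\mathbf P(Q_\epsilon\geqslant aT)\leqslant\epsilon^{c\sqrt T}.
$$

*(c) If $T\to\infty$ and $\ln^2\epsilon=o(T)$, then $T^{-1}\ln\mathbf P(Q_\epsilon\geqslant aT)\to0$.*

*Proof.* Let $\mu$ be supported in $|u|\leqslant u_*$, and put $\alpha:=\ln(1/\epsilon)/(8u_*)$. Then $\epsilon\|V\|_{4\alpha}\leqslant C\sqrt\epsilon$. For small $\epsilon$, Lemma 4 gives $\eta\leqslant C\sqrt\epsilon$ uniformly in $T$.

(a) Fix $a'\in(0,a)$ and $D>0$. Choose $\varsigma$ such that $(1+\varsigma)a'+\varsigma D<(a+a')/2$. Take $x=a'T$ and $k=\lceil DT\rceil$. Since $\eta\to0$ and $T/\alpha^2\to0$, the right-hand side of (25) is eventually below $(a+a')T/2$. Hence (28) and (9) bound the upper limit by

$$
\max\Big(\Upsilon(\theta)-\frac{\theta a'}2,\ \ 2D\ln\frac{a+a'}{2a}\Big).
$$

Now let $D\to\infty$ and then $a'\to a$.

(b) The upper bound follows from (29). For the lower bound, apply (24) with $x=\max(a,1)T$. In the stated range of $T$, the integer (23) satisfies $k\leqslant C\sqrt T\ln(1/\epsilon)$. Hence $k\leqslant CT$ and $k^2/\alpha^2\leqslant CT$.

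By (11), we can choose a constant $C_3$ such that $\|(I-\Pi_{lC_3T})\psi\|\leqslant C\mathrm e^{-4lk}$ for all integers $l\geqslant1$. Decompose $\psi$ along the corresponding spectral intervals and apply (25) with $\varsigma=1$:

$$
\|Q_\epsilon^{2k}\psi\|\leqslant C\sum_{l\geqslant0}\big(C(l+1)T\big)^{2k}\mathrm e^{-4lk}\leqslant(CT)^{2k}.
$$

Now (24) gives $\mathbf P(Q_\epsilon\geqslant aT)\geqslant\mathrm e^{-Ck}\geqslant\epsilon^{C\sqrt T}$.

(c) When $T\leqslant1/\epsilon$, the amplitude is small and (b) applies. When $T>1/\epsilon$, Theorem 3 gives $-\ln\mathbf P(Q_\epsilon\geqslant aT)\leqslant C\sqrt T\ln^2T$. In both cases, the logarithm of the probability is $o(T)$. ∎

## 8. An example of a cavity with a Josephson junction

Consider a damped cavity with $X=(q,p)^{\mathrm T}$, $n=m=2$, detuning $\omega_0$ and decay rate $\varkappa>0$:

$$
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad A=\omega_0J-\varkappa I_2,\qquad B=\sqrt\varkappa\,I_2,\qquad S=I_2 .
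$$

Then $\Theta=J/2$ and $\Gamma=I_2/2$. The cavity stays in its ground state, so $(q(t)^2+p(t)^2)\psi=\psi$ for all $t$, and $Q_0\psi=T\psi$. The nominal cost is deterministic, and $\Upsilon(\theta)=\theta/2$ for every $\theta$. Yet $Q_0\succcurlyeq T^{-1}(\int_0^Tq\,\mathrm dt)^2$, where the right-hand side is the square of a nondegenerate Gaussian variable. This is the failure of operator comparison mentioned in the introduction.

Now add a Josephson term $\epsilon\cos q$, a nonlinearity of the kind studied in [12]. The conditions (4), (5) and (10) hold with $Z=[1\ \ 0]$. By Theorem 2, the QEF changes from $\mathrm e^{\theta T/2}$ to $+\infty$ for all positive $\epsilon$, $\theta$ and $T$. For $a>1$, the event $Q_\epsilon\geqslant aT$ has nominal probability zero. By Theorem 5, its actual probability lies between $\epsilon^{C\sqrt T}$ and $\epsilon^{c\sqrt T}$ for small $\epsilon$ and $\ln^2\epsilon\leqslant T\leqslant1/\epsilon$.

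The same cavity shows that the results do not extend to arbitrary bounded Hamiltonian perturbations. Replace $\cos q$ with a bounded real function of $q^2+p^2$, whose two arguments violate (4). Then $U(t)\psi$ is a multiple of $\psi$, and $Q_\epsilon\psi=T\psi$ for all $\epsilon$.

## 9. Conclusion

Although the QEF rate of a linear quantum system can be computed through a classical Gaussian process, it does not share the stability of classical risk-sensitive costs under nonlinear perturbations. For potentials satisfying (4) and (5), the QEF is infinite unless the potential is decoupled from the cost. For visible potentials with exponentially decaying Fourier transforms, the tails of the cost are stretched-exponential with exponent $1/2$. The nominal rate keeps its meaning through the corrected bound (28), and for band-limited potentials it does so up to horizons of order $\ln^2\epsilon$.

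We have not determined the logarithmic factors in Theorem 4, nor whether its part (b) needs a small amplitude. Unbounded potentials, and potentials of variables which the noise reaches only indirectly, are also left open.
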